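# Robust Backup Sets for Rigid Bodies: Safety When the Disturbance Exceeds the Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disturbance-robust backup control barrier functions start from a backup set that a bounded input keeps invariant against every disturbance of norm at most $\xi$. We ask for which $\xi$ such a set exists in the method's spacecraft model: Euler's equations for the angular velocity, with torques in a centrally symmetric polytope. Sets symmetric about rest exist only up to the inradius of the polytope of available accelerations, but asymmetric sets can do better. For a nonspherical axisymmetric body with an independent axial torque and no rate limit, the threshold is exactly the smaller of the axial authority and the *circumradius* of the transverse accelerations. Still without a rate limit, we determine the threshold for every body and every such polytope up to universal constant factors. For full-dimensional polytopes, we find the exact quadratic correction to the inradius as the rate limit tends to zero. In the published spacecraft example, symmetric sets stop at $1/12$, below the stated disturbance bound $0.1$. Its exact threshold is $\sqrt2/12$, and we give an explicit backup set and controller for $0.1$.

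## I. Introduction

*Backup control barrier functions* [1], [2] enforce safety under input bounds by enlarging a small invariant set along the flow of a known controller. Van Wijk et al. [3] made this construction robust to bounded disturbances, and later work added uncertainty estimation [4] and adaptation [5]. These guarantees need a robustly invariant backup set. In the spacecraft example of [3], the disturbance reaches $0.1\ \mathrm{rad/s^2}$, while two of the three actuators supply only $1/12\ \mathrm{rad/s^2}$. How strong can the disturbance be before a rigid body has no backup set at all?

Critical disturbance sizes have been studied for discrete-time linear systems, both autonomous [6] and controlled [7]. For spacecraft, one sizing measure is the largest disturbance that can be opposed instantly in every direction [8]. Recent backup set synthesis uses ellipsoids centered at rest and covers the gyroscopic term by a sector bound [9]. Larger disturbances can be handled if their moving average is suitably bounded [10]. It is classical that gyroscopic coupling can substitute for missing actuators in stabilization [11], and Astolfi and Rapaport [12] studied attenuation of matched and unmatched disturbances for these equations. To our knowledge, the largest disturbance that a rigid body with bounded torques can withstand has not been determined.

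This work computes that threshold exactly for axisymmetric bodies with an independent axial torque, and up to universal constants for all bodies. Both results allow any bounded backup set. We also find the sharp effect of a small rate limit on a fully actuated body. Throughout, only the angular velocity is constrained, the torque polytope is centrally symmetric, and the disturbance lies in a Euclidean ball. The lower bounds use smooth static feedback, while the upper bounds hold for all causal controllers. We then solve the example of [3] exactly, including its rate limit.

## II. Preliminaries

### A. Robust Backup Sets

In principal axes, with inertia $J=\operatorname{diag}(J_1,J_2,J_3)$, the model of [3] is

$$\dot\omega=f(\omega)+J^{-1}u+d,\qquad f(\omega)=(k_1\omega_2\omega_3,\ k_2\omega_3\omega_1,\ k_3\omega_1\omega_2),\tag{1}$$

where $k_1=(J_2-J_3)/J_1$ and cyclically. The disturbance is piecewise continuous with $\|d\|\le\xi$. The input lies in a convex polytope $\mathcal U=-\mathcal U\subset\mathbb R^3$, possibly of lower dimension. The safe set is $\mathcal C_{\rm S}=\{\|\omega\|\le\omega_{\max}\}$.

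Let $\mathcal A=J^{-1}\mathcal U$ and $\sigma(p)=\max_{v\in\mathcal A}p\cdot v$, and define

$$a_i=\sigma(e_i),\qquad r_{\rm in}=\min_{\|p\|=1}\sigma(p),\qquad r_{ij}=\max_{v\in\mathcal A}\sqrt{v_i^2+v_j^2}.$$

These are the authority about axis $i$, the inradius of $\mathcal A$, and the circumradius of its projection on a principal plane.

A *backup set at level $\xi$* is a nonempty compact set $\mathcal C_{\rm B}=\{h_{\rm b}\ge0\}$ that some smooth $u_{\rm b}:\mathbb R^3\to\mathcal U$ renders forward invariant for all disturbances, as in [3, Assumption 1]. Here $h_{\rm b}$ is $C^1$, with nonzero gradient where it vanishes. We study

$$\xi^*(\omega_{\max})=\sup\{\xi\ge0:\ \mathcal C_{\rm S}\text{ contains a backup set at level }\xi\},$$

and write $\xi^*(\infty)$ when there is no rate limit.

For upper bounds we use a weaker property from differential games [13]. A nonempty compact set $K$ is *$\xi$-viable* if, from every point of $K$ and for every constant $\|d\|\le\xi$, some measurable input keeps the state in $K$. Backup sets are $\xi$-viable.

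More generally, suppose a causal controller keeps the state in a fixed bounded set, from one initial condition and for all disturbances. Then the closure of its reachable set is $\xi$-viable. Indeed, any disturbance history can be continued by a constant, and limits of trajectories are trajectories because $\mathcal U$ is compact and convex. Our upper bounds therefore also cover controllers with memory or disturbance observers.

### B. Boundary Conditions

We use two forms of the standard tangency test.

**Lemma 1.** *Let $K$ be $\xi$-viable, and let a $C^1$ function $V$ attain its maximum over $K$ at $\omega$. Then $p=\nabla V(\omega)$ satisfies*

$$p\cdot f(\omega)+\xi\|p\|\le\sigma(p).\tag{2}$$

*Proof.* Otherwise $d=\xi p/\|p\|$ gives $\dot V>0$ near $\omega$ for every input. ∎

For a nonempty compact convex set $K$, possibly flat, call $(\omega,p)$ a *supporting pair* if $\|p\|=1$ and $\omega$ maximizes $p\cdot\omega$ over $K$. Let $m(K)$ be the minimum of $\sigma(p)-p\cdot f(\omega)$ over these pairs.

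**Lemma 2.** *A compact domain with $C^1$ boundary is a backup set at level $\xi$ if (2) holds strictly for its outward normals. If $K$ is compact and convex and $0\le\xi<m(K)$, this applies to every $C^1$ convex body close enough to $K$ in Hausdorff distance. In particular, $K\subseteq\mathcal C_{\rm S}$ implies $\xi^*(\omega_{\max})\ge m(K)$.*

*Proof.* Near each boundary point, one constant input makes the velocity point strictly inward for all disturbances. A smooth partition of unity combines these inputs into $u_{\rm b}$.

Limits of supporting pairs are supporting pairs, so $m$ is lower semicontinuous in the Hausdorff distance. This gives the second claim. For the third, use the bodies $(1-\eta)K+\eta B$ with $\eta\downarrow0$, where $B\subseteq\mathcal C_{\rm S}$ is a closed ball. ∎

## III. Disturbance Thresholds

We begin with the usual candidates, which include all sublevel sets of quadratic Lyapunov functions centered at rest.

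**Theorem 1.** *If a $\xi$-viable set satisfies $K=-K$, then $\xi\le r_{\rm in}$. If $\xi<r_{\rm in}$, every ellipsoid $\{\frac12\omega^TJ\omega\le\gamma\}$ with $\gamma>0$ is a backup set.*

*Proof.* Choose a unit $p$ with $\sigma(p)=r_{\rm in}$, and let $\omega$ maximize $p\cdot\omega$ on $K$. Lemma 1 applies to $(\omega,p)$ and to $(-\omega,-p)$. Since $f$ is even, adding the two inequalities gives $\xi\le r_{\rm in}$. The converse follows from Lemma 2 and $J\omega\cdot f(\omega)=0$. ∎

For a spherical body $f=0$, so Lemma 1 gives $\xi^*=r_{\rm in}$. For other bodies, any gain requires an asymmetric set. We first measure the gain at low rates.

If $r_{\rm in}>0$, the set $\mathcal N=\{n:\|n\|=1,\ \sigma(n)=r_{\rm in}\}$ is finite, since it consists of the normals of the facets touching the inscribed ball. Define

$$c=\max\Big\{\min_{n\in\mathcal N}\big(-n\cdot f(w_n)\big):\ \|w_n\|\le1,\ \ n\cdot w_n\ge n\cdot w_{n'}\ \ \forall n,n'\in\mathcal N\Big\}.\tag{3}$$

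**Theorem 2.** *If $r_{\rm in}>0$, then $\xi^*(\omega_{\max})\le r_{\rm in}+c\,\omega_{\max}^2$ for every finite rate limit, and*

$$\xi^*(\omega_{\max})=r_{\rm in}+c\,\omega_{\max}^2+o(\omega_{\max}^2)\qquad\text{as }\omega_{\max}\to0.$$

*Proof.* Given a $\xi$-viable $K\subseteq\mathcal C_{\rm S}$, let $\omega_{\max}w_n$ maximize $n\cdot\omega$ on $K$. This family is admissible in (3), so Lemma 1 gives the upper bound.

Conversely, fix $c'<c$. Take an optimal family and replace each $w_n$ by $(1-\eta)w_n+\eta n$. For small $\eta>0$ we have $-n\cdot f(w_n)>c'$, and $w_n$ is the unique maximizer of $n\cdot w$ on $P=\operatorname{conv}\{w_n\}$.

The supporting pairs $(w,p)$ of $P$ with $-p\cdot f(w)\le c'$ thus form a compact set on which $p\notin\mathcal N$. On that set, $\sigma(p)-r_{\rm in}$ has a positive lower bound. For small $\omega_{\max}$, every supporting pair therefore satisfies

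$$\sigma(p)-\omega_{\max}^2\,p\cdot f(w)\ge r_{\rm in}+c'\omega_{\max}^2.$$

Apply Lemma 2 to $\omega_{\max}P$. ∎

The gain cannot grow indefinitely, because the free motion has conserved quantities. The next lemma is a nonlinear analogue of the eigenvector test in [7].

**Lemma 3.** *Suppose a $\xi$-viable set $K$ exists. If $k_i=0$, then $\xi\le a_i$. If $k_ik_j\ne0$ with $i\ne j$, then $\xi\le r_{ij}$.*

*Proof.* If $k_i=0$, apply Lemma 1 to $V=\omega_i$. The same function proves the second claim when $K$ lies on the remaining axis, where $f=0$.

Otherwise use the first integral $V=k_j\omega_i^2-k_i\omega_j^2$. One of $\pm V$ has a maximizer off that axis, since either it has a positive maximum or $V$ vanishes on all of $K$. There the gradient $p$ is nonzero, $p\cdot f=0$, and $\sigma(p)\le r_{ij}\|p\|$. ∎

We also need a version of $\xi\le a_i$ that survives when $k_i$ is small but nonzero. Call the body *triaxial* if its moments are distinct. The coefficient of its intermediate axis then has the opposite sign to the other two. Permute the coordinates so that this is axis 2. The substitution $x_i=\operatorname{sgn}(k_3)\sqrt{|k_1k_2k_3/k_i|}\,\omega_i$ turns $f$ into

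$$F(x)=(x_2x_3,\ -x_3x_1,\ x_1x_2).\tag{4}$$

**Lemma 4.** *If $k_1k_2<0$ and a $\xi$-viable set $K$ exists, then*

$$\xi\le a_3+6\sqrt{|k_3|}\ \max_{v\in\mathcal A}\sqrt{v_1^2/|k_1|+v_2^2/|k_2|}.$$

*Proof.* By Lemma 3 we may assume $k_3\ne0$. Exchange axes 1 and 2 if needed, and use (4). Suppose the bound fails, and put $b=\sqrt{|k_1k_2|}\,(\xi-a_3)/6>0$.

*Step 1: reduction to one system.* We have $\sigma(p)\le\sigma(p_1,p_2,0)+a_3|p_3|$ and $\|p\|\ge|p_3|$. In the coordinates $x$, Lemma 1 therefore gives

$$P\cdot F(x)+6b|P_3|\le b\,\|(P_1,P_2)\|\tag{5}$$

for the gradient $P$ of any $C^1$ function at a maximizer over $K$. Replacing $x$ by $x/\sqrt b$, we may take $b=1$.

We use the following viability theorem [14, Ch. 4, Thm. 2.10]. Consider a differential inclusion that is continuous with nonempty compact convex values. It has a solution remaining in a compact set $K$, from each point of $K$, if for every proximal normal $P$ to $K$ some admissible velocity has nonpositive inner product with $P$.

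Proximal normals are positive multiples of gradients of $-\|\cdot-y\|^2$ at maximizers over $K$, so (5) applies. For either sign, every point of $K$ thus starts a solution in $K$ of

$$\dot x=F(x)+(v_1,v_2,\pm6),\qquad v_1^2+v_2^2\le1.\tag{6}$$

*Step 2: choice of a starting point.* For $\lambda\in[0,1]$ let

$$W_\lambda=\tfrac12\big(x_3^2+(1-\lambda)x_2^2-\lambda x_1^2\big),\qquad g=\|(\lambda x_1,(1-\lambda)x_2)\|.$$

Each $W_\lambda$ is a first integral of $F$, so (5) gives $6|x_3|\le g$ at its maximizers. Hence $\max_KW_1\le0\le\max_KW_0$. By continuity, $\max_KW_\lambda=0$ for some $\lambda$. Start at a maximizer of this $W_\lambda$, and mark initial values by the subscript $0$.

Write $s=\|(x_1,x_2)\|\ge g$ and $q=x_1x_2$. Initially $\lambda s^2=x_2^2+x_3^2$ and $(1-\lambda)s^2=x_1^2-x_3^2$, which yields

$$g_0^2s_0^2=q_0^2+x_3(0)^4.$$

Since $x_3(0)^2\le g_0s_0/36$, it follows that $g_0s_0\le1.001|q_0|$. By the symmetry $(x_1,x_3)\mapsto(-x_1,-x_3)$, we may assume $q_0\ge0$. Follow a solution of (6) in $K$ with the sign $+$. Along it, $\dot W_\lambda\ge6x_3-g$.

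*Step 3: escape.* Put $\nu=q_0+6$, and define $\tau>0$ by $\tau(s_0+\tau)=1$. Almost everywhere,

$$\dot s\le1,\qquad|\dot q|\le s^2|x_3|+s,\qquad|\dot g|\le s|x_3|+1.$$

In particular, $s\le1/\tau$ on $[0,\tau]$. For $\theta\in[0,1]$ set

$$y(\theta)=\frac{x_3(\tau\theta)}{\nu\tau},\qquad G(\theta)=\frac{g(\tau\theta)}{\nu\tau},\qquad Y=|y|+\frac1\nu.$$

Then $y'(0)=1$, $|y''|\le Y$ and $|G'|\le Y$. Moreover,

$$6|y(0)|\le G(0)=\frac{g_0(s_0+\tau)}{\nu}\le\frac{1.001q_0+1}{\nu}\le1.001-\frac5\nu.$$

As $\nu\ge6$, this gives $Y(0)\le1/5$. Thus $Y(\theta)\le\frac15+\theta+\int_0^\theta(\theta-t)Y(t)\,dt$, and comparison yields $Y\le\frac15\cosh\theta+\sinh\theta$. Consequently,

$$\int_0^1y\ \ge\ y(0)+\tfrac12-\int_0^1\tfrac12(1-t)^2Y(t)\,dt\ \ge\ y(0)+0.421,$$

$$\int_0^1G\ \le\ G(0)+\int_0^1(1-t)Y(t)\,dt\ \le\ G(0)+0.284.$$

We obtain

$$W_\lambda(x(\tau))\ge\nu\tau^2\int_0^1(6y-G)\ge\nu\tau^2\big(2.242-2G(0)\big)>0.$$

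This contradicts $x(\tau)\in K$. ∎

We now construct sets that meet these bounds. As in backstepping, the axial rate serves as a virtual input. It turns the transverse rate toward the direction in which the actuators are strongest.

**Theorem 3.** *Let $\mathcal A=\mathcal A_\perp\times[-a_3,a_3]$, so that the axial torque is independent of the others. If $J_1=J_2\ne J_3$, then*

$$\xi^*(\infty)=\min\{a_3,\ r_{12}\}.\tag{7}$$

*More generally, suppose $k_1k_2<0$. Let $\underline k\le\bar k$ be the numbers $|k_1|,|k_2|$, and put $\chi=\bar k/\underline k$ and $\varepsilon=\sqrt{|k_3|/\underline k}$. Then*

$$\min\Big\{r_{12},\ \frac{a_3}{1+6\chi\varepsilon}\Big\}\le\xi^*(\infty)\le\min\{r_{12},\ a_3+6\varepsilon r_{12}\}.\tag{8}$$

*At every level below the left side of (8), some ellipsoid with $\omega=0$ in its interior is a backup set.*

*Proof.* Equation (7) is the case $\varepsilon=0$, and the upper bound follows from Lemmas 3 and 4.

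Fix a positive $\rho$ below the left side of (8), and a unit vector $e$ with $\pm\rho e\in\mathcal A_\perp$. Since $k_1k_2<0$, the transverse drift is $f_\perp=\omega_3SM\omega_\perp$, where $M=\operatorname{diag}(|k_2|,|k_1|)$ and $S$ is a quarter turn. Put $e'=Se$. For $\beta>0$ let

$$R=\sqrt{\rho\bar k/\beta},\qquad n=M\omega_\perp/R-e,$$

and consider the flat ellipse

$$K=\{\omega:\ \underline k\,n^TM^{-1}n\le1,\ \ \omega_3=-(\rho/R)\,n\cdot e'\}.$$

It contains the origin. We have $\|n\|\le\sqrt\chi$ on $K$ and $\|n\|\ge1$ on its rim. On $K$,

$$f_\perp=-\rho\,(n\cdot e')(e'+Sn),\qquad\|f_\perp\|\le2\chi\rho,\qquad|f_3|\le\frac{|k_3|\,\|M\omega_\perp\|^2}{2\underline k\bar k}\le\frac{2\chi\varepsilon^2\rho}{\beta}.$$

The plane of $K$ has normal $N=(\rho R^{-2}Me',1)$, with $\|N_\perp\|\le\beta$. Up to positive factors, the supporting directions are $tN$ at any point and $(n,0)+tN$ on the rim, with $t\in\mathbb R$.

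To prove $m(K)\ge\rho$, it suffices to show that

$$\Psi(p)=\rho|p_\perp\cdot e|+a_3|p_3|-\rho\|p\|-p\cdot f$$

is nonnegative in these directions. We have $\Psi(0)=0$. On the rim,

$$\Psi(n,0)=\rho\big(|n\cdot e|-\|n\|+(n\cdot e')^2\big)\ge0,$$

because $\|n\|-|n\cdot e|=(n\cdot e')^2/(\|n\|+|n\cdot e|)$ and $\|n\|\ge1$. Adding $tN$ to $0$ or to $(n,0)$ changes $\Psi$ by at least

$$|t|\Big(a_3-\rho\beta-\rho(1+\beta)-2\chi\rho\beta-\frac{2\chi\varepsilon^2\rho}{\beta}\Big)\ge|t|\Big(a_3-\rho\Big(1+4\chi\beta+\frac{2\chi\varepsilon^2}\beta\Big)\Big).$$

This is nonnegative for $\beta=\varepsilon$ if $\varepsilon>0$, and for small $\beta$ if $\varepsilon=0$. Finally, apply Lemma 2 to solid ellipsoids that contain $K$ in their interior and converge to it. ∎

**Remark 1.** In (7), breaking symmetry replaces the inradius of $\mathcal A_\perp$ by its circumradius. Exactness does not require perfect axisymmetry: by (8), $\xi^*(\infty)=r_{12}$ whenever $a_3\ge(1+6\chi\varepsilon)r_{12}$.

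For general actuator layouts we let the body tumble quickly, so that only its average authority matters. The corrector in the next proof is the perturbed test function device from homogenization [15].

**Lemma 5.** *Let $\gamma$ be a nonconstant periodic solution of $\dot\omega=f(\omega)$. Let $I=(I_1,I_2)$ be smooth first integrals with independent gradients along $\gamma$, and put $p_\mu(t)=\nabla(\mu\cdot I)(\gamma(t))$. If*

$$\oint\sigma(p_\mu)\,dt>\xi\oint\|p_\mu\|\,dt\qquad\text{for every unit }\mu\in\mathbb R^2,$$

*then some solid torus is a backup set at level $\xi$.*

*Proof.* Normalize $I=0$ on $\gamma$, and extend time on $\gamma$ to a smooth angle $\theta$. Then $(I,\theta)$ are coordinates near $\gamma$. Write $H(p)=\sigma(p)-\xi\|p\|$.

Choose a smooth function of $(\mu,\theta)$ that lies below $H(p_\mu(\theta))$ and still has positive $\theta$-mean for every $\mu$. Subtracting its mean and integrating in $\theta$ gives a smooth periodic $w$ with $\partial_\theta w<H(p_\mu(\theta))$. Set

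$$V=\|I\|+\Omega^{-2}w(I/\|I\|,\theta).$$

For small $\rho>0$ and large $\Omega$, the surface $V=\rho$ bounds a solid torus $K$ with outward normal $\nabla V$. Let $\Omega\to\infty$ and then $\rho\to0$. Uniformly on this surface, with $\mu=I/\|I\|$,

$$\nabla V\to p_\mu(\theta),\qquad\Omega^2\,\nabla V\cdot f=(\partial_\theta w)(\nabla\theta\cdot f)\to\partial_\theta w.$$

Hence $\Omega^2\nabla V\cdot f<H(\nabla V)$ for suitable $\rho$ and $\Omega$. Since $f(\Omega\omega)=\Omega^2f(\omega)$, Lemma 2 applies to $\Omega K$. ∎

**Theorem 4.** *For a triaxial body, let $a_{\rm med}$ be the median of $a_1,a_2,a_3$, let $k_{\min}=\min_i|k_i|$, and set*

$$\Lambda=\min\Big\{a_{\rm med},\ \max_j\,a_j\sqrt{k_{\min}/|k_j|}\Big\}.$$

*For $J_1=J_2\ne J_3$, set $\Lambda=\min\{a_3,r_{12}\}$. In both cases, for every centrally symmetric input polytope,*

$$\Lambda/3\le\xi^*(\infty)\le10\Lambda.$$

*Moreover, every triaxial body with $r_{\rm in}>0$ has $\xi^*(\infty)>r_{\rm in}$.*

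*Proof.* We treat triaxial bodies first.

*Upper bound.* Lemma 3, applied to the two weakest axes, gives $\xi^*(\infty)\le\sqrt2\,a_{\rm med}$.

If $J_1>J_2>J_3$, then $|k_2|>|k_1|$. Thus $k_{\min}$ belongs to an extreme axis, which we relabel as axis 3. Lemma 4 then bounds $\xi^*(\infty)$ by $1+6\sqrt2<10$ times the second entry of $\Lambda$.

*Lower bound.* The field (4) has the first integrals $\frac12\sum\mu_ix_i^2$ with $\mu_2=\mu_1+\mu_3$. For $\mu\ne0$, their gradients do not vanish where $F\ne0$. In terms of Jacobi functions of modulus $\kappa\in(0,1)$, it has the periodic solutions

$$x=(\operatorname{dn}t,\ -\kappa\operatorname{sn}t,\ \kappa\operatorname{cn}t).$$

The integrals $\ell_i=\oint|x_i|\,dt$ are

$$(\ell_1,\ell_2,\ell_3)=4\,(\pi/2,\ \operatorname{artanh}\kappa,\ \arcsin\kappa).$$

For any labeling $\{i,j,l\}=\{1,2,3\}$, there is therefore a sequence of orbits with

$$\ell_i/\ell_j\to1,\qquad\ell_i/\ell_l\to0.\tag{9}$$

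Take $\kappa\to0$ if $l=1$, and $\kappa\to1$ if $l=2$. If $l=3$, take $\kappa\to0$ and exchange $x_1$ and $x_3$.

Up to a common factor, the $\omega$-gradient $p=p_\mu$ has components $\mu_ix_i/\sqrt{|k_i|}$. Put $T_i=\oint|p_i|\,dt$ and $\Sigma=\oint\sigma(p)\,dt$.

Each orbit, with its time measure, is invariant under two of the coordinate reflections. Since $\sigma$ is even, changing the sign of any component of $p$ leaves $\Sigma$ unchanged. Averaging over the signs of two components and using convexity gives

$$\Sigma\ge a_iT_i,\qquad i=1,2,3.$$

Choose $j$ attaining the maximum in $\Lambda$, choose $l\ne j$ with $a_l\ge a_{\rm med}$, and let $i$ be the remaining index. Then $\Lambda T_j\le\Sigma$ and $\Lambda T_l\le\Sigma$. From $|\mu_i|\le|\mu_j|+|\mu_l|$,

$$T_i\le\frac{\ell_i}{\ell_j}\sqrt{|k_j/k_i|}\;T_j+\frac{\ell_i}{\ell_l}\sqrt{|k_l/k_i|}\;T_l.$$

Also $\Lambda\sqrt{|k_j/k_i|}\le a_j$. Along the orbits (9), we obtain, uniformly in $\mu$,

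$$\Lambda\oint\|p\|\,dt\le\Lambda(T_1+T_2+T_3)\le(3+o(1))\,\Sigma.$$

Lemma 5 thus applies to every $\xi<\Lambda/3$.

*Strict gain.* Fix one such orbit. For $\mu\ne0$, at least two $\mu_i$ are nonzero, so the direction of $p_\mu(t)$ is not constant. It cannot remain in the finite set $\mathcal N$, and hence $\Sigma>r_{\rm in}\oint\|p\|\,dt$. By compactness in $\mu$, Lemma 5 applies to some $\xi>r_{\rm in}$.

*Axisymmetric bodies.* Lemma 3 gives $\xi^*(\infty)\le\Lambda$. For the lower bound, use the circle $\|\omega_\perp\|=\omega_3=1$, on which $p_\mu=(\mu_1\omega_\perp,\mu_2)$. The same sign averaging shows that, for unit $\mu$, the mean of $\sigma(p_\mu)$ is at least

$$\max\{\tfrac2\pi r_{12}|\mu_1|,\ a_3|\mu_2|\}\ge\tfrac{\sqrt2}{\pi}\Lambda\ge\Lambda/3.$$

Since $\|p_\mu\|=1$, Lemma 5 completes the proof. ∎

**Remark 2.** For a triaxial body, the actuator layout matters, up to constants, only through its three widths $a_i$. For a fixed triaxial inertia, the threshold is comparable to the *median* width. This holds even for a single reversible thruster, where $r_{\rm in}=0$. The tori used in the proof may require high rates and do not contain the rest state.

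## IV. Examples

Both examples use the data of [3]: $J=\operatorname{diag}(12,12,5)$, $\mathcal U=[-1,1]^3$, $\omega_{\max}=1$ and $\xi=0.1$. Put $k=7/12$ and $r=r_{12}=\sqrt2/12$. In the orthonormal coordinates

$$x=\frac{\omega_1+\omega_2}{\sqrt2},\qquad y=\frac{\omega_1-\omega_2}{\sqrt2},\qquad z=\omega_3,$$

we have $f=kz(-y,x,0)$ and $\sigma(p)=r\max\{|p_x|,|p_y|\}+|p_z|/5$.

### A. Exact Threshold of the Spacecraft

Here $r_{\rm in}=1/12<0.1$, so Theorem 1 excludes every symmetric backup set. This includes the energy ellipsoid used in [3]. At its boundary point $\omega=e_1/\sqrt3$, the disturbance $0.1e_1$ forces $\dot\omega_1\ge1/60$. This concerns the printed parameters of the example and does not affect the general theorems of [3].

A large rate is also unavoidable. Here $\mathcal N=\{\pm e_1,\pm e_2\}$. In any family admissible in (3), the largest absolute transverse coordinate equals $n\cdot w_n$ for some $n$. The other transverse coordinate $s$ of that point satisfies $2s^2+z^2\le1$, so $c\le k/(2\sqrt2)$. The points $w=(\frac12,\frac12,\pm\frac1{\sqrt2})$, in principal axes, give equality. By Theorem 2, no controller can guarantee $\|\omega\|\le0.284$ at level $0.1$, even from rest.

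**Theorem 5.** *For this body and input set, $\xi^*(\omega_{\max})=\sqrt2/12\approx0.118$ for every $\omega_{\max}\ge1$.*

*Proof.* Lemma 3 gives the upper bound. For the lower bound, take

$$K=\Big\{(x,y,z)=\Big(\frac{1+n_x}2,\ \frac{n_y}2,\ -\frac{n_y}4\Big):\ n\in\mathbb R^2,\ \|n\|\le1\Big\}.$$

On the rim, $1-\|\omega\|^2=(1-n_x)(7-n_x)/16\ge0$, so $K\subseteq\mathcal C_{\rm S}$. The supporting directions are $tN$ and, on the rim, $(n,0)+tN$, where $N=(0,\frac12,1)$. With $\lambda=k/(8r)=7/(8\sqrt2)$,

$$n\cdot f_\perp=-r\lambda n_y^2,\qquad|N\cdot f|=\tfrac12r\lambda|n_y|(1+n_x)\le\tfrac{3\sqrt3}8r\lambda<0.41r.$$

Let $D(p)=\|p\|-\max\{|p_x|,|p_y|\}$. On the rim,

$$D(n,0)\le(2-\sqrt2)\,n_y^2\le\lambda n_y^2,$$

as one checks separately for $|n_x|\ge|n_y|$ and $|n_x|\le|n_y|$.

We claim that adding $tN$ raises $D$ by at most $1.12|t|$. First suppose that $|p_y|$ is decreasing in $|t|$, that is, $tn_y<0$ and $|t|\le2|n_y|$. Then

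$$\|p\|^2\le1+\tfrac34t^2\le(1+|t|/2)^2,$$

and the maximum in $D$ has fallen by at most $|t|/2$. Outside this range the maximum is nondecreasing in $|t|$, and $\|p\|$ has slope at most $\|N\|<1.12$. This proves the claim, and $D(tN)\le1.12|t|$ is immediate.

Since $1/(5r)>1.69$, every supporting direction satisfies

$$\sigma(p)-p\cdot f-r\|p\|\ge r|t|\,(1.69-0.41-1.12)\ge0.$$

Thus $m(K)\ge r$, and Lemma 2 applies. ∎

### B. An Explicit Backup Set and Controller

At the stated level $\xi=0.1$, take

$$h_{\rm b}=\tfrac14-\big(x-\tfrac25\big)^2-y^2-16\big(z+\tfrac y3\big)^2,\qquad u_{{\rm b},i}=\tanh\Big(50\,\frac{\partial h_{\rm b}}{\partial\omega_i}\Big).\tag{10}$$

The ellipsoid $\{h_{\rm b}\ge0\}$ contains the rest state in its interior. On it, $\|(x,y)\|\le0.9$ and $|z|\le5/24$, so it lies in $\mathcal C_{\rm S}$.

To check invariance, write

$$p=-\tfrac12\nabla h_{\rm b}=(n,0)+t\,(0,\tfrac13,1),\qquad n=(x-\tfrac25,\ y),\qquad t=16(z+\tfrac y3),$$

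and let $\ell=\|n\|$. On the boundary $\ell^2+t^2/16=1/4$, so $\ell\le\frac12$ and $|t|\ge2-4\ell$. Direct substitution gives

$$p\cdot f=-\tfrac7{90}n_y^2+\tfrac7{480}tn_y+\tfrac7{36}tzx.$$

Hence $\sigma(p)-p\cdot f-0.1\|p\|\ge E+C|t|$, where

$$E=r\max\{|n_x|,|n_y|\}+\tfrac7{90}n_y^2-\tfrac{\ell}{10},\qquad C=\tfrac15-\tfrac r3-\tfrac{\sqrt{10}}{30}-\tfrac7{960}-\tfrac7{192}>0.011.$$

At fixed $\ell$, the function $E$ increases with $|n_y|$ where $|n_y|\ge|n_x|$, and is concave in $|n_x|$ elsewhere. Comparing endpoint values gives $E\ge\ell(7\ell-3)/180$. Therefore

$$\sigma(p)-p\cdot f-0.1\|p\|\ge\frac{\ell(7\ell-3)}{180}+0.011(2-4\ell)\ge\frac1{720},$$

since the middle expression decreases on $[0,\frac12]$.

Finally, $s(1-\tanh s)\le\exp(-1)$ for $s\ge0$. Thus $-p\cdot J^{-1}u_{\rm b}$ falls short of $\sigma(p)$ by at most $(a_1+a_2+a_3)\exp(-1)/100<1/720$. It follows that $\dot h_{\rm b}>0$ on the boundary for every admissible disturbance. The pair (10) satisfies Assumption 1 of [3] within the stated torque limits.

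## V. Conclusions

Symmetric backup sets for Euler's equations cannot tolerate more than the actuators can cancel directly, while asymmetric sets can use gyroscopic coupling to go further. For centrally symmetric torque polytopes and no rate limit, we found the exact threshold of axisymmetric bodies with an independent axial torque, and bounds within a factor of 30 of each other for all bodies. We also obtained the sharp small-rate law under full actuation and solved the spacecraft example of [3]. The exact threshold of a general triaxial body, and the effect of attitude constraints, remain open.
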